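\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PG}{\mathcal{P}(G)}
\newcommand{\cco}{\overline{\mathrm{co}}\,}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}

\title{A Short Proof of the Linear Programming Formulations of Infinite Horizon
Optimal Control Problems in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a deterministic discrete time control system with compact state and
control constraints, continuous dynamics and cost, and an admissible control at
every state. Gaitsgory, Parkinson and Shvartsman proved that its normalized
discounted and finite horizon optimal values, minimized over the initial state,
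converge to the common value of an infinite-dimensional linear program and its
dual. We give a short proof under the same assumptions. Both limits and the
absence of a duality gap follow at once from one inequality, in which the dual
variable is the optimal value function for the tail sums of the averaging
weights. No separation theorem or Tauberian lemma is needed for this.
\end{abstract}

\section{Introduction}

In the linear programming (LP) approach to optimal control, a trajectory is
replaced by its occupational measure, and the dynamics by linear constraints on
that measure. For deterministic infinite horizon problems, this replacement was
justified in \cite{GQ} in continuous time, and by Gaitsgory, Parkinson and
Shvartsman \cite{GPS} in discrete time. Non-ergodic and stochastic developments
can be found in \cite{BGS} and \cite{AGG}. Our aim is a simpler proof of the main
results of \cite{GPS}. (Statements of \cite{GPS} and \cite{BGS} are numbered here
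as in the arXiv versions.)

The system under study is
\begin{equation}\label{sys}
y(t+1)=f(y(t),u(t)),\quad y(t)\in Y,\quad u(t)\in U(y(t)),\quad
t\in\T:=\{0,1,\dots\}.
\end{equation}
The set $Y\subset\R^n$ is nonempty and compact, the map $U(\cdot)$ is upper
semicontinuous with compact values in a compact metric space $U_0$, and
$f:\R^n\times U_0\to\R^n$ is continuous. Consequently, the set
$$
G:=\{(y,u)\mid y\in Y,\ u\in U(y),\ f(y,u)\in Y\}
$$
is compact. An \emph{admissible process} is a finite or infinite sequence
$z(t)=(y(t),u(t))\in G$ whose consecutive terms satisfy $y(t+1)=f(z(t))$.
Throughout, we impose the viability condition under which the main results of
\cite{GPS} are stated (Assumption A2 there):

\medskip
\noindent{\bf A.} \emph{For each $y\in Y$ there is $u$ such that $(y,u)\in G$.}
\medskip

Fix a cost $g\in C(G)$. For $\alpha\in(0,1)$ and a positive integer $S$, put
$$
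V_\alpha(y_0):=\min\sum_{t=0}^\infty\alpha^tg(z(t)),\qquad
V(S,y_0):=\min\sum_{t=0}^{S-1}g(z(t)),
$$
where the minima are over admissible processes with $y(0)=y_0$. The associated LP
problems are
$$
g^*_\alpha(y_0):=\min_{\gamma\in W_\alpha(y_0)}\int_Gg\,d\gamma,\qquad
g^*:=\min_{\gamma\in W}\int_Gg\,d\gamma .
$$
Here $W_\alpha(y_0)$ and $W$ consist of the Borel probability measures $\gamma$ on
$G$ that satisfy, respectively,
\begin{align}
\int_G\big[\alpha\varphi(f(y,u))-\varphi(y)+(1-\alpha)\varphi(y_0)\big]\,d\gamma&=0
\quad\forall\varphi\in C(Y),\label{Wa}\\
\int_G\big[\varphi(f(y,u))-\varphi(y)\big]\,d\gamma&=0
\quad\forall\varphi\in C(Y).\label{W}
\end{align}
With $LS$ denoting the bounded lower semicontinuous functions on $Y$, the dual
problems are
\begin{align*}
\mu^*_\alpha(y_0)&:=\sup_{\psi\in LS}\ \inf_{(y,u)\in G}
\{g(y,u)+\alpha\psi(f(y,u))-\psi(y)+(1-\alpha)\psi(y_0)\},\\
\mu^*&:=\sup_{\psi\in LS}\ \inf_{(y,u)\in G}\{g(y,u)+\psi(f(y,u))-\psi(y)\}.
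\end{align*}
Theorems 4.3 and 5.1 of \cite{GPS} assert that
\begin{equation}\label{Res1}
(1-\alpha)V_\alpha(y_0)=g^*_\alpha(y_0)=\mu^*_\alpha(y_0)
\end{equation}
and
\begin{equation}\label{Res2}
\lim_{\alpha\uparrow1}\min_{y\in Y}(1-\alpha)V_\alpha(y)
=\lim_{S\to\infty}\min_{y\in Y}\frac1SV(S,y)=g^*=\mu^*.
\end{equation}

The principal result is \eqref{Res2}, and its proof in \cite{GPS} has three
stages. The equality $g^*=\mu^*$ is obtained by separation in $\R\times l^1$. The
discounted limit is deduced from this equality, from \eqref{Res1} and from the
dynamic programming equation. The result is then transferred to time averages by
discrete versions of two lemmas of Gr\"une \cite{Gr1,Gr2}.

We replace the three stages by one observation. Suppose that the cost is averaged
with weights $\theta_t$, and let $r_t:=\sum_{s>t}\theta_s$. Then
$\theta+r=(1,r_0,r_1,\dots)$, and so the optimal value functions $v_\theta$ and
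$v_r$ for these two sequences of weights satisfy
\begin{equation}\label{key}
v_\theta(y)\le g(y,u)+v_r(f(y,u))-v_r(y)\qquad\forall(y,u)\in G.
\end{equation}
Thus $v_r$ is an explicit dual variable showing that $\min v_\theta\le\mu^*$. The
other two inequalities in the cycle
$\min v_\theta\le\mu^*\le g^*\le\liminf\min v_\theta$ are routine. Discounting and
time averaging need not be distinguished, and strong duality comes out as a
conclusion. Separation is used only for two further statements of \cite{GPS},
which concern closed convex hulls and which we also recover.

Several earlier ideas enter the argument. For a system without control,
\eqref{key} is an equality. With uniform weights, it is then the classical fact
that a function is cohomologous to its Birkhoff averages, used by Conze and
Guivarc'h \cite{CG} to prove the dual formula of ergodic optimization (see
\cite[Section 1]{Bochi}). This is the model for our proof. For multi-valued
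systems, optimal time and space averages are identified in
\cite[Theorem 3.3]{JLLZ} by lifting invariant measures to the space of orbits and
invoking the single-valued theory. No lifting is needed here, since minimization
turns the cohomology identity into an inequality between functions of the state.

In the control literature, the closest statements are Lemma 3.2 and formula (3.14)
of \cite{BGS}. The former is \eqref{key} integrated against $\gamma\in W$, for
geometric and uniform weights. The latter is \eqref{key} up to $\varepsilon$, for
a continuous finite horizon value and with an unspecified function in place of
$v_r$. Both are derived there from the theorems of \cite{GPS}, and we reverse this
order. For geometric weights, \eqref{key} is the easy half of the dynamic
programming equation, which is put to a similar use in
\cite[Proposition 5.3]{GPS}. For uniform weights, $r$ is a linearly decreasing
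discount, a device employed in model predictive control in \cite{SHMA}. General
weights of small total variation are studied in \cite{Renault}, and related
max-min formulas for nonexpansive operators in \cite{GV}. What we contribute is
the choice of $v_r$ as the dual variable and the resulting proof of \eqref{Res2}.

Inequality \eqref{key} is proved in Section \ref{S2}, and two standard facts about
measures in Section \ref{S3}. Sections \ref{S4} and \ref{S5} treat \eqref{Res1}
and \eqref{Res2}, respectively; the proof of \eqref{Res2} does not rely on
\eqref{Res1}. Section \ref{S6} is a supplement showing that Lipschitz functions
suffice in the definition of $\mu^*$.

\section{Preliminaries}\label{S2}

Let $\Z$ be the set of infinite admissible processes, and let $\Z(y)$ consist of
those with $y(0)=y$. These sets are closed in the product $G^{\T}$, hence compact.
By Assumption A, each $\Z(y)$ is nonempty and each finite admissible process
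extends to an infinite one. For a summable sequence $w=(w_t)_{t\in\T}$ of
nonnegative numbers, put
$$
J_w(z):=\sum_{t=0}^\infty w_tg(z(t)),\qquad v_w(y):=\min_{z\in\Z(y)}J_w(z).
$$

\begin{Proposition}\label{Plsc}
The minimum of $J_w$ is attained on $\Z$ and on each $\Z(y)$, and $v_w\in LS$.
\end{Proposition}

\begin{proof}
The series converges uniformly, so $J_w$ is continuous on $\Z$. Hence the minima
are attained and $v_w$ is bounded. Each set $\{v_w\le c\}$ is closed, being the
image of the compact set $\{J_w\le c\}$ under the continuous map $z\mapsto y(0)$.
\end{proof}

Call $\theta=(\theta_t)_{t\in\T}$ an \emph{averaging sequence} if $\theta_t\ge0$,
$\sum_t\theta_t=1$ and $\sum_tt\theta_t<\infty$. Its tail sums
$r_t:=\sum_{s>t}\theta_s$ are summable, because $\sum_tr_t=\sum_tt\theta_t$. With
$\theta_{-1}:=0$, write
$$
\Delta(\theta):=\sum_{t=0}^\infty|\theta_t-\theta_{t-1}|,\qquad
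m(\theta):=\min_{y\in Y}v_\theta(y)=\min_{z\in\Z}J_\theta(z).
$$
The two criteria of the Introduction correspond to
\begin{alignat}{3}
\theta_t&=(1-\alpha)\alpha^t,\qquad& v_\theta&=(1-\alpha)V_\alpha,\qquad&
\Delta(\theta)&=2(1-\alpha);\label{abel}\\
\theta_t&=\tfrac1S\,1_{\{t<S\}},& v_\theta&=\tfrac1SV(S,\cdot),&
\Delta(\theta)&=2/S.\label{ces}
\end{alignat}

\begin{Proposition}\label{Pkey}
Inequality \eqref{key} holds for every averaging sequence $\theta$.
\end{Proposition}

\begin{proof}
Given $(y,u)\in G$, let $z'$ minimize $J_r$ on $\Z(f(y,u))$. The process
$z:=((y,u),z'(0),z'(1),\dots)$ belongs to $\Z(y)$. Since $\theta_0+r_0=1$ and
$\theta_{t+1}+r_{t+1}=r_t$, we have
\[
v_\theta(y)+v_r(y)\le J_\theta(z)+J_r(z)=g(y,u)+J_r(z')=g(y,u)+v_r(f(y,u)).
\qedhere
\]
\end{proof}

\section{Occupational Measure Formulations}\label{S3}

The space $\PG$ of Borel probability measures on $G$ is compact and metrizable in
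the weak$^*$ topology, and $W$ and $W_\alpha(y_0)$ are closed convex subsets of
it. Given an averaging sequence $\theta$, the \emph{occupational measure} of
$z\in\Z$ is $\sum_t\theta_t\delta_{z(t)}$, where $\delta_a$ is the unit mass at
$a$. Let $\Gamma(\theta)$ be the set of these measures, and $\cco\Gamma(\theta)$
its closed convex hull. The integral of $g$ against the occupational measure of
$z$ is $J_\theta(z)$, so
\begin{equation}\label{occ}
m(\theta)=\min_{\gamma\in\Gamma(\theta)}\int_Gg\,d\gamma .
\end{equation}
In the cases \eqref{abel} and \eqref{ces} we write $\Gamma_\alpha$ and $\Gamma_S$
for $\Gamma(\theta)$. The part of $\Gamma_\alpha$ generated by $\Z(y_0)$ is
denoted by $\Gamma_\alpha(y_0)$.

The first fact that we need is the Krylov--Bogolyubov argument.

\begin{Proposition}\label{PKB}
Let $\theta^k$ be averaging sequences with $\Delta(\theta^k)\to0$, and let
$\gamma_k\in\cco\Gamma(\theta^k)$. Then all limit points of $(\gamma_k)$ lie in
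$W$. In particular, $W\ne\emptyset$.
\end{Proposition}

\begin{proof}
Let $\varphi\in C(Y)$. If $\gamma\in\Gamma(\theta)$ is generated by $z$, then
$$
\Big|\int_G[\varphi(f(y,u))-\varphi(y)]\,d\gamma\Big|
=\Big|\sum_{t=0}^\infty(\theta_{t-1}-\theta_t)\varphi(y(t))\Big|
\le\Delta(\theta)\max_Y|\varphi| .
$$
This bound on the integral passes to convex combinations and limits, so it holds
on $\cco\Gamma(\theta)$. Applying it to $\gamma_k$ gives \eqref{W} for every limit
point.
\end{proof}

The second fact is also well known; see, for instance, \cite[Section 3]{AGG}.

\begin{Proposition}\label{PBorel}
If $\gamma\in W$ (respectively, $\gamma\in W_\alpha(y_0)$), then the equality in
\eqref{W} (respectively, \eqref{Wa}) holds for all bounded Borel $\varphi$, and
thus for all $\varphi\in LS$.
\end{Proposition}

\begin{proof}
Let $\nu$ and $\nu'$ be the images of $\gamma$ under $(y,u)\mapsto y$ and under
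$f$. A Borel probability measure on $Y$ is determined by the integrals of
continuous functions. Hence \eqref{W} means that $\nu=\nu'$, and \eqref{Wa} means
that $\nu=\alpha\nu'+(1-\alpha)\delta_{y_0}$. Now integrate $\varphi$.
\end{proof}

\section{Validity of (\ref{Res1})}\label{S4}

For a fixed discount factor the argument is essentially that of \cite{GPS}. We
include it for completeness.

\begin{Theorem}\label{Tdisc}
Under Assumption A, the equalities \eqref{Res1} hold for all $\alpha\in(0,1)$ and
$y_0\in Y$, and $\psi=V_\alpha$ attains the supremum defining $\mu_\alpha^*(y_0)$.
\end{Theorem}

\begin{proof}
For $z\in\Z(y_0)$ and $\varphi\in C(Y)$, the series
$\sum_t\alpha^t[\alpha\varphi(y(t+1))-\varphi(y(t))]$ telescopes to
$-\varphi(y_0)$. Therefore $\Gamma_\alpha(y_0)\subset W_\alpha(y_0)$. We claim that
\begin{align*}
(1-\alpha)V_\alpha(y_0)
&\le\inf_{(y,u)\in G}\{g(y,u)+\alpha V_\alpha(f(y,u))-V_\alpha(y)
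+(1-\alpha)V_\alpha(y_0)\}\\
&\le\mu^*_\alpha(y_0)\le g^*_\alpha(y_0)\le(1-\alpha)V_\alpha(y_0).
\end{align*}
The first inequality is \eqref{key} in the case \eqref{abel}, where
$v_r=\alpha V_\alpha$. The second holds because $V_\alpha\in LS$. For the third,
integrate the expression in braces in the definition of $\mu^*_\alpha(y_0)$
against $\gamma\in W_\alpha(y_0)$; by Proposition \ref{PBorel}, the result is
$\int_Gg\,d\gamma$. The fourth follows from the inclusion above. Thus all four are
equalities.
\end{proof}

For statements about convex hulls we use the separation theorem in the following
form: if $\Gamma\subset\PG$ is nonempty and $\gamma\in\PG$, then
\begin{equation}\label{sep}
\inf_{\gamma'\in\Gamma}\int_Gq\,d\gamma'\le\int_Gq\,d\gamma\quad\forall q\in C(G)
\qquad\Longrightarrow\qquad\gamma\in\cco\Gamma .
\end{equation}

\begin{Corollary}
Under Assumption A, $\cco\Gamma_\alpha(y_0)=W_\alpha(y_0)$.
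\end{Corollary}

\begin{proof}
The set $W_\alpha(y_0)$ is closed, convex and contains $\Gamma_\alpha(y_0)$. The
reverse inclusion follows from \eqref{sep}, since \eqref{Res1} holds for every
$g\in C(G)$.
\end{proof}

\section{Validity of (\ref{Res2})}\label{S5}

\begin{Theorem}\label{Tmain}
Let Assumption A hold. Then $m(\theta)\le\mu^*=g^*$ for every averaging sequence
$\theta$, and $m(\theta^k)\to g^*$ for any averaging sequences $\theta^k$ with
$\Delta(\theta^k)\to0$. In particular, both limits in \eqref{Res2} exist and
\eqref{Res2} holds.
\end{Theorem}

\begin{proof}
By Propositions \ref{Plsc} and \ref{Pkey}, the choice $\psi=v_r$ in the definition
of $\mu^*$ gives
$$
m(\theta)\le\mu^* .
$$
By Proposition \ref{PBorel}, for any $\psi\in LS$ and $\gamma\in W$ the function
$g(y,u)+\psi(f(y,u))-\psi(y)$ has integral $\int_Gg\,d\gamma$ with respect to
$\gamma$. Its infimum is no larger than this, so
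$$
\mu^*\le g^* .
$$
Finally, let $\gamma_k$ attain the minimum in \eqref{occ} for $\theta=\theta^k$.
Choose a subsequence along which $m(\theta^k)$ tends to its lower limit and
$\gamma_k$ converges to some $\gamma$. Then $\gamma\in W$ by Proposition
\ref{PKB}, and therefore
$$
g^*\le\int_Gg\,d\gamma=\liminf_{k\to\infty}m(\theta^k)
\le\limsup_{k\to\infty}m(\theta^k)\le\mu^*\le g^* .
$$
Equality holds throughout. Taking \eqref{abel} with any $\alpha_k\uparrow1$, and
\eqref{ces} with $S=k$, we obtain \eqref{Res2}.
\end{proof}

The convergence of the sets of occupational measures \cite[Theorem 5.7]{GPS} now
follows quickly, because the bound $m(\theta)\le g^*$ has no error term. Let
$\rho$ be any metric on $\PG$ that induces the weak$^*$ topology, and let $\rho_H$
be the corresponding Hausdorff distance.

\begin{Theorem}\label{Tsets}
Let Assumption A hold. Then $W\subset\cco\Gamma(\theta)$ for every averaging
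sequence $\theta$, and $\rho_H(\cco\Gamma(\theta^k),W)\to0$ for any averaging
sequences $\theta^k$ with $\Delta(\theta^k)\to0$. In particular,
$$
\lim_{\alpha\uparrow1}\rho_H(\cco\Gamma_\alpha,W)
=\lim_{S\to\infty}\rho_H(\cco\Gamma_S,W)=0 .
$$
\end{Theorem}

\begin{proof}
The inequality $m(\theta)\le g^*$ holds for every $g\in C(G)$, so \eqref{occ} and
\eqref{sep} give the inclusion. By this inclusion and compactness,
$\rho_H(\cco\Gamma(\theta^k),W)=\rho(\gamma_k,W)$ for some
$\gamma_k\in\cco\Gamma(\theta^k)$. These distances tend to zero, since $\PG$ is
compact and all limit points of $(\gamma_k)$ lie in $W$ by Proposition \ref{PKB}.
\end{proof}

\section{Appendix}\label{S6}

The separation argument of \cite{GPS} has a by-product that is not part of
\eqref{Res2}: the value $\mu^*$ is unchanged if $\psi$ is required to be
continuous. Our construction yields this too, if violations of the dynamics are
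allowed at a price. Nothing above depends on this section.

\begin{Proposition}
Let Assumption A hold, and define $\mu^*_{\rm Lip}$ in the same way as $\mu^*$,
but with $\psi$ ranging over Lipschitz functions on $Y$. Then
$\mu^*_{\rm Lip}=g^*$.
\end{Proposition}

\begin{proof}
Clearly $\mu^*_{\rm Lip}\le\mu^*=g^*$. For $x\in Y$ and an arbitrary sequence
$z\in G^{\T}$, put $d_0:=|y(0)-x|$ and $d_{t+1}:=|y(t+1)-f(z(t))|$. For $L>0$,
define
$$
v^L_w(x):=\min_{z\in G^{\T}}\sum_{t=0}^\infty w_t\big[g(z(t))+Ld_t\big].
$$
Only $d_0$ depends on $x$, so $v_w^L$ is Lipschitz with constant $Lw_0$.

Take $\theta$ from \eqref{ces} and $(y,u)\in G$. Place $(y,u)$ in front of a
minimizer for $v^L_r(f(y,u))$, and let $x=y$. Then $d_0=0$, and the terms
$g(z(t))+Ld_t$ of the minimizer are shifted by one step. As in Proposition
\ref{Pkey}, it follows that
$$
v^L_\theta(y)+v^L_r(y)\le g(y,u)+v^L_r(f(y,u)).
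$$
Hence $\min_Yv_\theta^L\le\mu^*_{\rm Lip}$. In other words, there are $x^L\in Y$
and $z^L\in G^{\T}$, with corresponding distances $d^L_t$, such that
$$
\frac1S\sum_{t=0}^{S-1}\big[g(z^L(t))+Ld^L_t\big]\le\mu^*_{\rm Lip}.
$$
Let $L\to\infty$ along a sequence for which $z^L$ converges to some $z$. Since $g$
is bounded, $d^L_t\to0$ for $t<S$. Thus $z(0),\dots,z(S-1)$ is an admissible
process, and its average cost is at most $\mu^*_{\rm Lip}$. We conclude that
$\min_y\frac1SV(S,y)\le\mu^*_{\rm Lip}$ for every $S$, and Theorem \ref{Tmain}
gives $g^*\le\mu^*_{\rm Lip}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGG} K. Avrachenkov, V. Gaitsgory and L. Gamertsfelder, LP based upper and
lower bounds for Ces\`aro and Abel limits of the optimal values in problems of
control of stochastic discrete time systems, \emph{J. Math. Anal. Appl.} 512
(2022), no.~1; arXiv:2010.15375.

\bibitem{Bochi} J. Bochi, Ergodic optimization of Birkhoff averages and Lyapunov
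exponents, arXiv:1712.01612.

\bibitem{BGS} V. S. Borkar, V. Gaitsgory and I. Shvartsman, LP formulations of
discrete time long-run average optimal control problems: the non-ergodic case,
\emph{SIAM J. Control Optim.} 57 (2019), 1783--1817; arXiv:1812.04790.

\bibitem{CG} J.-P. Conze and Y. Guivarc'h, Croissance des sommes ergodiques et
principe variationnel, unpublished manuscript, circa 1993.

\bibitem{GPS} V. Gaitsgory, A. Parkinson and I. Shvartsman, Linear programming
formulations of deterministic infinite horizon optimal control problems in discrete
time, \emph{Discrete Contin. Dyn. Syst. Ser. B} 22 (2017), no.~10;
arXiv:1702.00857.

\bibitem{GQ} V. Gaitsgory and M. Quincampoix, Linear programming approach to
deterministic infinite horizon optimal control problems with discounting,
\emph{SIAM J. Control Optim.} 48 (2009).

\bibitem{GV} S. Gaubert and G. Vigeral, A maximin characterisation of the escape
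rate of non-expansive mappings in metrically convex spaces, arXiv:1012.4765.

\bibitem{Gr1} L. Gr\"une, Asymptotic controllability and exponential stabilization
of nonlinear control systems at singular points, \emph{SIAM J. Control Optim.} 36
(1998).

\bibitem{Gr2} L. Gr\"une, On the relation between discounted and average optimal
value functions, \emph{J. Differential Equations} 148 (1998).

\bibitem{JLLZ} O. Jenkinson, X. Li, Y. Liao and Y. Zhang, Ergodic optimization for
open expanding multi-valued topological dynamical systems, arXiv:2503.18092.

\bibitem{Renault} J. Renault, General limit value in dynamic programming,
arXiv:1301.0451.

\bibitem{SHMA} L. Schwenkel, A. Hadorn, M. A. M\"uller and F. Allg\"ower, Linearly
discounted economic MPC without terminal conditions for periodic optimal operation,
arXiv:2205.03118.

\end{thebibliography}

\end{document}
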